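# SHARP SAMPLE THRESHOLDS FOR VOLUME OPTIMIZATION-BASED LATENT COMPONENT ANALYSES WITH I.I.D. SOURCES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Volume optimization identifies latent components that are sufficiently scattered. We ask exactly how many samples this takes in bounded, sparse, nonnegative and admixture component analysis. There are $k$ sources and $n$ samples, and $k/n$ tends to a constant. The source entries are i.i.d. with finite fourth moment, symmetric in the first two models, and lie on the boundary (at $0$, or at $\pm1$ in the bounded model) with probability $\theta$. For every $\theta\in(0,1)$, the true factor changes from a non-stationary point to a strict local optimum at an explicit ratio $k/n$. The four ratios are the Donoho–Tanner curves of the hypercube, cross-polytope, simplex and orthant.

Our main result is that, under further conditions, the same curve is the exact threshold for *global* identifiability and for sufficient scattering. The conditions hold when the remaining entries are Laplace and $\theta\le1-\pi/4$ (sparse), exponential and $\theta\le1/6$ (nonnegative, admixture), or uniform and $\theta$ is below an absolute constant (bounded). In the bounded and admixture models the threshold is $2k$ boundary entries per source, and no model with i.i.d. columns is sufficiently scattered with asymptotically fewer. Outside our conditions the global threshold remains open.

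## 1 INTRODUCTION

Let $X=AS_\natural$, with $A\in\mathbb R^{k\times k}$ invertible and $S_\natural\in\mathbb R^{k\times n}$. Volume optimization looks for the sources among the solutions of

$$\underset{W}{\text{minimize}}\quad-\log|\det W|+g(WX).\tag{1}$$

Anonymous (n.d.) gathers four models under this template and proposes a linearized ADMM (L-ADMM) for all of them. They differ only in $g$:

- Bounded component analysis (BCA): $g$ is the indicator of $|S_{ij}|\le1$.
- Sparse component analysis (SCA): $g(S)=\sum_{ij}|S_{ij}|$.
- Nonnegative component analysis (NCA): $g(S)=\sum_{ij}S_{ij}$ if $S\ge0$, and $+\infty$ otherwise.
- Admixture component analysis (ACA): $g$ is the indicator that every column lies in the probability simplex.

Solving (1) recovers the sources only if they are its solution. We determine the sample size at which this starts to be true.

### 1.1 IDENTIFIABILITY VIA SUFFICIENT SCATTERING

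In SCA and NCA the rows of $S_\natural$ are scaled to unit $\ell_1$ norm. For $w\in\mathbb R^k$, let $N(w)=\|S_\natural^\top w\|_\infty$ in BCA and $N(w)=\|S_\natural^\top w\|_1$ in SCA. In NCA and ACA, let $N(w)=\mathbf 1^\top w$ if $S_\natural^\top w\ge0$, and $+\infty$ otherwise. In dual form, the sufficiently scattered condition (SSC) is

$$N(w)>\|w\|\quad\text{unless $w$ is a multiple of a coordinate vector,}\tag{2}$$

where $\|\cdot\|$ is the Euclidean norm.

The SSC implies identifiability (Fu et al., 2015; Lin et al., 2015; Fu et al., 2018; Tatli & Erdogan, 2021; Hu & Huang, 2023a;b). Indeed, if $M=WA$ has rows $m_j$, then Hadamard's inequality gives

$$|\det M|\le\prod_j\|m_j\|\le\prod_jN(m_j).\tag{3}$$

In BCA each $N(m_j)$ is at most $1$. In ACA they sum to $k$. In SCA and NCA the objective is, up to a constant, at least $\sum_j(N(m_j)-\log N(m_j))$. So $M=I$ is optimal, and equality forces a signed permutation.

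For nonnegative matrices, the SSC requires at least $k-1$ zeros per row (Huang et al., 2014). Gillis & Luce (2024) observed a phase transition numerically. To our knowledge, no sharp threshold has been proved for the SSC or for global identifiability when $n$ is proportional to $k$.

### 1.2 THIS PAPER

**Model.** Fix $\theta\in(0,1)$ and a law $\nu$ with finite fourth moment. The entries of $S\in\mathbb R^{k\times n}$ are independent copies of a variable $s$. With probability $\theta$, $s$ is a *boundary entry*: a uniform sign in BCA, and $0$ otherwise. With probability $1-\theta$ it is drawn from $\nu$.

The law $\nu$ is symmetric on $(-1,1)$ in BCA, symmetric on $\mathbb R\setminus\{0\}$ in SCA, and carried by $(0,\infty)$ in NCA and ACA. We obtain $S_\natural$ from $S$ by normalizing rows (SCA, NCA) or columns (ACA); in BCA, $S_\natural=S$. Throughout, $k/n\to\rho\in(0,1)$, and

$$\mu=\mathbb Es,\qquad\sigma^2=\operatorname{Var}s,\qquad\kappa=\mu/\sigma,\qquad\xi=(s-\mu)/\sigma .$$

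Let $G$ be standard normal and $H_a(y)=y^2-(|y|-a)_+^2$. Define $d(\theta)$ as follows.

| Model | $d(\theta)$ | Donoho–Tanner curve |
|---|---|---|
| BCA | $\theta/2$ | hypercube |
| SCA | $\max_{a\ge0}\{\theta\,\mathbb EH_a(G)-(1-\theta)a^2\}$ | cross-polytope |
| NCA | $\max_{a\ge0}\{\theta\,\mathbb E(a-G)_+^2-a^2\}$ | simplex |
| ACA | $\theta/2$ | orthant |

We make the following contributions.

1. For every $\theta$ and $\nu$ as above, $\rho=d(\theta)$ is the threshold for local identifiability (Theorem 3.1).
2. Under the conditions (G) of §3.2, it is also the threshold for the SSC and for global identifiability (Theorem 3.2). For small enough $\theta$, these conditions cover the laws $\nu$ for which (1) is a maximum likelihood problem. In SCA, NCA and ACA they also cover every $\theta$, for suitable $\nu$.
3. In BCA and ACA, the resulting $2k$ boundary entries per source are necessary for the SSC under any law with i.i.d. columns (Proposition 3.4).

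The first result concerns convex conditions and is close to known compressed sensing theory (Donoho & Tanner, 2010; Oymak & Tropp, 2018). The second must exclude every competitor of a nonconvex problem, arbitrarily close to the threshold. The tool for this is a transportation bound on all one-dimensional projections of $S$. Its Gaussian case is due to Montanari & Zhou (2022). For non-Gaussian entries, we show that only the delocalized part of a direction contributes to the bound.

## 2 A UNIVERSAL BOUND ON PROJECTIONS

In this section $\xi$ is any variable with mean $0$, variance $1$ and finite fourth moment. The matrix $\Xi\in\mathbb R^{m\times p}$ has i.i.d. entries distributed as $\xi$, and $p/m\to\alpha\in(0,\infty)$. The Gaussian width of a set is $\omega(T)=\mathbb E\sup_{w\in T}h^\top w$, with $h$ standard Gaussian.

A sequence of unit vectors has *profile* $(u,t)$ if its coordinates, sorted by decreasing absolute value, converge to $u_1,u_2,\dots$, and $t=\sqrt{1-\|u\|^2}$. Every sequence has a subsequence with a profile. With independent copies $\xi_l$ of $\xi$, put

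$$Y_{u,t}=\sum_lu_l\xi_l+tG .$$

**Theorem 2.1.** *For each $m$, fix a set $T$ of unit vectors and labels $\chi_1,\dots,\chi_m$ from a fixed finite set. For large $m$ there are events of probability at least $1-m^{-2}$ with the following property.*

*Along any subsequence, take realizations in these events with $\|\Xi\|=O(\sqrt m)$, and vectors $w\in T$ with profile $(u,t)$. Suppose the empirical law of $(\chi_i,(\Xi w)_i)$ converges weakly to the law of $(\chi,R)$. Then there is a coupling with $Y\sim Y_{u,t}$, independent of $\chi$, such that*

$$\mathbb E(R-Y)^2\le\min\{t^2\alpha,\ \limsup\omega(T)^2/m\}.$$

We first treat delocalized vectors. Write $Q\ell(y)=\inf_x\{\ell(x)+(x-y)^2\}$. The map $Q$ does not increase sup norms or Lipschitz constants.

**Lemma 2.2.** *Let $\ell_1,\dots,\ell_m$ and their first three derivatives be bounded by $L$, and let $\varepsilon>0$. For all small enough $\delta$ there is $c>0$ such that the following holds for large $m$. If $V$ is a subset of the unit ball on which $\|v\|_\infty\le\delta$ and $|\|v\|-t|\le\delta$, then with probability at least $1-e^{-cm}$,*

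$$F(\Xi):=\inf_{v\in V}\sum_i\ell_i((\Xi v)_i)\ \ge\ \sum_i\mathbb EQ\ell_i(tG)-\omega(V)^2-\varepsilon m .$$

*The constants depend only on $L$, $\varepsilon$, $\alpha$ and the law of $\xi$ (and $c$ on $\delta$).*

*Proof.* We may take $V$ compact. First let the matrix be a standard Gaussian $\Gamma$. Put

$$a=\sum_i\mathbb EQ\ell_i(tG)-\omega(V)^2-\varepsilon m/2,\qquad\mathcal K=\Big\{x:\sum_i\ell_i(x_i)\le a\Big\}.$$

We use Gordon's comparison theorem (Gordon, 1988; Thrampoulidis et al., 2015). For compact index sets and independent standard Gaussian vectors $h,h'$, it gives

$$\Pr\Big[\min_{v,x}\max_{\|\lambda\|=1}\lambda^\top(\Gamma v-x)\le0\Big]\le2\Pr\Big[\min_{v,x}\max_{\|\lambda\|=1}\lambda^\top(\|v\|h'-x)+h^\top v\le0\Big].$$

Exhausting $\mathcal K$ by compact sets, we get

$$\Pr[F(\Gamma)\le a]\le2\Pr\Big[\operatorname{dist}(th',\mathcal K)\le\delta\|h'\|+\sup_{v\in V}(-h^\top v)\Big].$$

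By the definition of $Q$, the squared distance is at least $\sum_iQ\ell_i(th_i')-a$. By Hoeffding's inequality, this exceeds $\omega(V)^2+\varepsilon m/4$ with probability tending to one. By Gaussian concentration, the other side is at most $\omega(V)+3\delta\sqrt m$ with probability tending to one. Since $\omega(V)\le\sqrt p$, the two are incompatible for small $\delta$. As $|F|\le Lm$, we conclude that $\mathbb EF(\Gamma)\ge a-o(m)$.

Next we replace $\Gamma$ by $\Xi$. Take an $\eta$-net $V'\subset V$ of size at most $(3/\eta)^p$, and set

$$F_\beta=-\beta^{-1}\log\sum_{v\in V'}\exp\Big(-\beta\sum_i\ell_i((\Xi v)_i)\Big).$$

Then $|F-F_\beta|\le L\eta\sqrt m\,\|\Xi\|+p\beta^{-1}\log(3/\eta)$. Also $\mathbb E\|\Xi\|=O(\sqrt m)$ (Latała, 2005). Choose $\eta$, then $\beta$, so that $\mathbb E|F-F_\beta|\le\varepsilon m/10$ for both ensembles.

Let $\langle\cdot\rangle$ denote the Gibbs average on $V'$. By Hölder's inequality, the third derivative of $F_\beta$ in entry $(i,l)$ is at most $C_{\beta,L}\langle|v_l|^3\rangle$ in absolute value. Changing that entry arbitrarily changes each Gibbs probability by a factor of at most $e^{4\beta L}$.

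Interpolate by drawing each entry independently from $\Xi$ with probability $r$ and from $\Gamma$ otherwise. The derivative of $\mathbb EF_\beta$ in $r$ is the sum, over entries, of the expected effect of replacing a Gaussian by $\xi$. In a Taylor expansion of that entry at $0$, the terms of order at most two cancel. Hence

$$\Big|\frac{d}{dr}\mathbb EF_\beta\Big|\le C\sum_{i,l}\mathbb E\langle|v_l|^3\rangle\le C\delta m .$$

For small $\delta$, it follows that $\mathbb EF(\Xi)\ge a-\varepsilon m/4$. Changing one row of $\Xi$ changes $F$ by at most $2L$, so McDiarmid's inequality finishes the proof. □

*Proof of Theorem 2.1.* Let $\mathcal L$ be a countable subset of $C_c^\infty(\mathbb R)$ that is dense in the sup norm. Fix $\ell_\chi\in\mathcal L$ for each label, and fix $\varepsilon>0$. Take $\delta\le\varepsilon$ as in Lemma 2.2, and put $q=\lceil\delta^{-2}\rceil$. Once the $q$ largest coordinates of a unit vector $w$ are removed, the rest has sup norm at most $\delta$. Call its Euclidean norm $t_q$.

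Fix a set $I$ of $q$ indices, a point $u'$ in a $\delta$-net of the unit ball of $\mathbb R^I$, and $t'\in\delta\mathbb Z\cap[0,1]$. Condition on the columns in $I$. Apply Lemma 2.2 to the functions $\ell_{\chi_i}((\Xi_Iu')_i+\cdot\,)$ and the set

$$V=\{w_{I^c}:\ w\in T,\ \|w_{I^c}\|_\infty\le\delta,\ |\|w_{I^c}\|-t'|\le\delta\}.$$

Its width is at most $\min\{\omega(T),(t'+\delta)\sqrt p\}$. Hoeffding's inequality then removes the conditioning.

There are polynomially many triples $(I,u',t')$. So, with exponentially small failure probability, every $w\in T$ satisfies

$$\frac1m\sum_i\ell_{\chi_i}((\Xi w)_i)\ge\frac1m\sum_i\mathbb EQ\ell_{\chi_i}\Big(\sum_{l\le q}w_{(l)}\xi_l+t_qG\Big)-\frac{\min\{t_q^2p,\omega(T)^2\}}m-C\varepsilon\Big(1+\frac{\|\Xi\|}{\sqrt m}\Big).$$

Here $w_{(l)}$ are the sorted coordinates, and $C$ does not depend on $\varepsilon$.

List these events for all choices of the $\ell_\chi$ and all $\varepsilon=1,\frac12,\frac13,\dots$. At size $m$, impose an initial segment of the list that grows slowly with $m$. Let $m\to\infty$ and then $\varepsilon\to0$. This shows that $\mathbb EQ\ell_\chi(Y)-\mathbb E\ell_\chi(R)$ is at most the claimed bound, where $Y$ is independent of $\chi$.

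By Kantorovich duality (Villani, 2009, Theorem 5.10), the squared Wasserstein distance between two laws is the supremum of $\mathbb EQ\ell(Y)-\mathbb E\ell(R)$ over bounded continuous $\ell$. It suffices to take $\ell\in\mathcal L$: subtract a constant so that $\ell\le0$, multiply by a cutoff, and approximate uniformly. Taking an optimal coupling for each label proves the theorem. □

**Remark.** The radius in the first bound is proportional to $t$. It vanishes at the coordinate vectors, which are the true solutions. This is what allows a global argument to reach the local threshold.

## 3 THRESHOLDS FOR VOLUME OPTIMIZATION-BASED LATENT COMPONENT ANALYSES

Put $\Xi=(S-\mu\mathbf 1\mathbf 1^\top)/\sigma$. A subscript $-j$ deletes row or coordinate $j$. Let $Z_j$ be the set of boundary entries in row $j$. When studying row $j$, we label sample $i$ by whether $i\in Z_j$ and by $\epsilon_i=\operatorname{sign}S_{ji}$.

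We work on events of probability tending to one on which the following hold:

- $\|\Xi\|=O(\sqrt n)$ (Bai & Yin, 1993), and in ACA no column of $S$ is zero.
- Uniformly in $j$, the label frequencies converge and $\frac1n\sum_i|S_{ji}|\to\mathbb E|s|$. This follows from fourth moments and a union bound.
- The events of Theorem 2.1 hold for $\Xi^\top$, and for each $\Xi_{-j}^\top$ with the labels of row $j$, with $T$ the whole sphere. They also hold for $\Xi_{-1}$, with a set $T$ determined by row $1$ and specified below.

On these events, empirical laws of projections have bounded second moments. So they are tight, and first moments converge along with them. Each proof below derives a contradiction from a subsequence of bad realizations in these events. We pass to further subsequences without comment.

Two elementary inequalities will be used. Let $Y$ be centered, let $c$ be a constant, put $\Delta=R-c-Y$, and suppose $R\ge0$ on an event $Z$. If $\mathbb ER\le x$, then for $b\ge0$,

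$$\mathbb E\Delta^2\ge\mathbb E\big[(b-x-Y)_+^2;Z\big]-b^2.\tag{4}$$

Indeed, $\Delta_0=\Delta-\mathbb E\Delta$ is at least $-x-Y$ on $Z$, and $\mathbb E\Delta^2\ge\mathbb E(\Delta_0+b)^2-b^2$. If instead $c\le x$, then $\Delta\ge-x-Y$ on $Z$, so (4) holds with $b=0$. Second, minimizing over $r$ gives

$$(r-y)^2+2b|r|\ge H_b(y)\ge2b|y|-b^2,\qquad(r-y)^2\pm2br\ge\pm2by-b^2.\tag{5}$$

### 3.1 LOCAL IDENTIFIABILITY

Call $S_\natural$ *stationary* if $\Lambda S_\natural^\top=I$ for some $\Lambda\in\partial g(S_\natural)$. Since $g$ is polyhedral, this is necessary for $M=I$ to be a local optimum.

**Theorem 3.1.** *In each model of §1.2, the following hold with probability tending to one.*

*(a) If $\rho>d(\theta)$, then $S_\natural$ is not stationary. Hence it is not a local optimum of (1), and the SSC fails.*

*(b) If $\rho<d(\theta)$, there is $c_0\in(0,1]$, independent of $k$, such that*

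$$N(w)\ge w_j+c_0\|w_{-j}\|\qquad\text{for all }w\text{ and }j.\tag{6}$$

*Hence $M=I$ is the unique optimum among matrices with $\max_j\|m_j-e_j\|\le c_0/2$.*

*Proof of (a).* Stationarity yields a nonzero $\lambda$, in a cone $\mathcal K$ determined by row $1$, such that all entries of $S_{-1}\lambda$ are equal.

In BCA, SCA and NCA, take the first row of $\Lambda$, for which $S_{-1}\lambda=0$. The cones are as follows.

- BCA: the vectors supported on $Z_1$ with $\epsilon_i\lambda_i\ge0$.
- SCA: the cone generated by the set $P$ of vectors with $\lambda_i=\epsilon_i$ off $Z_1$ and $|\lambda_i|\le1$ on $Z_1$.
- NCA: the cone generated by the set $P$ of vectors with $\lambda_i=1$ off $Z_1$ and $\lambda_i\le1$ on $Z_1$.

In ACA, row $j$ of $\Lambda$ is $y-\eta_j$, where $\eta_j\ge0$ is supported on $Z_j$. The diagonal of $\Lambda S_\natural^\top=I$ gives $S_\natural y=\mathbf 1$. Hence $S_\natural\eta_1=\mathbf 1-e_1$. Undoing the column normalization gives $\lambda$, and $\mathcal K$ is the nonnegative orthant on $Z_1$.

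Let $T$ be the set of unit vectors of $\mathcal K$. Then $\omega(T)^2\le n-\mathbb E\operatorname{dist}(h,\mathcal K)^2$. In BCA and ACA this bound equals $|Z_1|/2$. In SCA and NCA, $\frac1n\operatorname{dist}(h,aP)^2$ converges in probability to, respectively,

$$\theta\,\mathbb E(|G|-a)_+^2+(1-\theta)(1+a^2)\qquad\text{and}\qquad\theta\,\mathbb E(G-a)_+^2+(1-\theta)(1+a^2).$$

These functions of $a$ are convex and the limits are coercive, so the minima over $a\ge0$ converge too. The limiting minimum is $1-d(\theta)$. Thus $\limsup\omega(T)^2/n\le d(\theta)$ in all four models.

Normalize $\lambda$ and apply Theorem 2.1 to $\Xi_{-1}$. All entries of $\Xi_{-1}\lambda$ are equal, so $R$ is constant. Therefore

$$1=\operatorname{Var}Y\le\mathbb E(R-Y)^2\le d(\theta)/\rho,$$

a contradiction.

*Proof of (b).* For $v$ with $v_j=0$, put $x=S_\natural^\top v$ and define

- BCA: $D_j(v)=\max_{i\in Z_j}\epsilon_ix_i$;
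- SCA: $D_j(v)=\sum_{i\in Z_j}|x_i|+\sum_{i\notin Z_j}\epsilon_ix_i$;
- NCA, ACA: $D_j(v)=\mathbf 1^\top v$ if $x\ge0$ on $Z_j$, and $+\infty$ otherwise.

Directly from the definitions, $N(w)\ge w_j+D_j(w_{-j})$. If (6) fails, there are therefore $j$ and $v\ne0$ with $D_j(v)\le o(1)\|v\|$.

Absorb the row normalization into $v$, which rescales its coordinates by asymptotically equal factors. Then scale $v$ to unit length, and let $(u,t)$ be its profile. We have

$$S^\top v/\sigma=c_k\mathbf 1+\Xi^\top v,\qquad c_k=\kappa\mathbf 1^\top v .$$

In BCA and SCA, $c_k=0$. In NCA and ACA, $c_k$ is bounded above because $D_j$ is small. It is bounded below because $S^\top v\ge0$ on $Z_j$.

Let $c=\lim c_k$. Let $(Z,\epsilon,R)$ have the limiting empirical law of the labels and the entries of $S^\top v/\sigma$. Theorem 2.1 gives $Y\sim Y_{u,t}$, independent of $(Z,\epsilon)$, such that $\Delta=R-c-Y$ satisfies $\mathbb E\Delta^2\le t^2\rho$.

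We now bound $\mathbb E\Delta^2$ from below, for any $b\ge0$.

- BCA: $\epsilon R\le0$ on $Z$ and $Y$ is symmetric, so $\mathbb E\Delta^2\ge\theta\,\mathbb E(-Y)_+^2$.
- ACA: $R\ge0$ on $Z$ and $c\le0$, so (4) gives the same bound.
- NCA: $R\ge0$ on $Z$ and $\mathbb ER\le0$, so (4) gives $\mathbb E\Delta^2\ge\theta\,\mathbb E(b-Y)_+^2-b^2$.
- SCA: $\mathbb E[|R|;Z]+\mathbb E[\epsilon R;Z^c]\le0$, so (5) gives $\mathbb E\Delta^2\ge\theta\,\mathbb EH_b(Y)-(1-\theta)b^2$.

The integrands are convex, so Jensen's inequality lets us replace $Y$ by $tG$. Taking $b=at$ with the optimal $a$ gives $\mathbb E\Delta^2\ge t^2d(\theta)$, a contradiction if $t>0$.

If $t=0$, then $\Delta=0$. But $Y$ is centered with variance $1$, so each lower bound is positive for small $b$. This proves (6).

Finally, suppose $\|w-e_j\|\le c_0/2$. Then $\|w\|\le w_j+\frac{c_0}2\|w_{-j}\|$, so $N(w)>\|w\|$ unless $w_{-j}=0$. The argument following (3) now gives the last claim. It uses that $S_\natural$ has full row rank, which follows by applying (6) to $\pm w$ with $S_\natural^\top w=0$. □

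### 3.2 GLOBAL IDENTIFIABILITY

We now state the conditions **(G)** and the main result. A Gaussian scale mixture is the law of a Gaussian times an independent positive variable. A mixture of exponentials is defined in the same way.

- **SCA:** $\nu$ is a Gaussian scale mixture and $\theta\le1-\frac\pi2(\mathbb E_\nu|s|)^2/\mathbb E_\nu s^2$. For the Laplace law this reads $\theta\le1-\pi/4$.
- **NCA, ACA:** $\nu$ is a mixture of exponentials, and either $\theta\le1/6$ or $\kappa\le(1-\theta)/3$. The second alternative includes, for every $\theta$, the Gamma laws with shape at most $(1-\theta)/9$.
- **BCA:** $\nu([1-x,1))\ge cx$ for some $c>0$ and all $x\in(0,1]$, and $\theta\le\theta_0(\nu)$. Here $\theta_0(\nu)>0$ is a constant from the proof. The uniform law is included.

**Theorem 3.2.** *Assume the model of §1.2 and (G). The following hold with probability tending to one.*

*(a) If $\rho<d(\theta)$, then $S_\natural$ satisfies the SSC. For every invertible $A$, every global optimum of (1) recovers $S_\natural$ up to row permutation, and up to signs in BCA and SCA.*

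*(b) If $\rho>d(\theta)$, then the SSC fails and $S_\natural$ is not even a local optimum.*

The proof rests on the following inequality between one-dimensional laws.

**Lemma 3.3.** *Assume (G). Let $(u,t)$ be a profile with $u_1\ne1$, and with $u_1\ne-1$ in BCA and SCA. Let $Y\sim Y_{u,t}$. Suppose that a random variable $R$, coupled with $Y$ in any way, and a constant $c$ satisfy*

- *BCA: $c=0$ and $|R|\le1/\sigma$;*
- *SCA: $c=0$ and $\mathbb E|R|\le\mathbb E|\xi|$;*
- *NCA: $R\ge0$ and $\mathbb ER\le\kappa$;*
- *ACA: $R\ge0$ and $c\le\kappa$.*

*Then $\mathbb E(R-c-Y)^2$ is positive and at least $t^2d(\theta)$.*

The lemma is proved in Appendix B.

*Proof of Theorem 3.2.* Part (b) is Theorem 3.1(a). For (a), suppose that a unit vector $w$, not on a coordinate axis, has $N(w)\le1$.

If $w_j\ge0$ and $r=\|w_{-j}\|$, then (6) gives $1\ge1-r^2+c_0r$. Since $r>0$, we get $r\ge c_0$. In BCA and SCA the same applies to $-w$. So the profile of $w$ satisfies the hypothesis of Lemma 3.3.

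Absorb the row normalization into $w$ and renormalize, which does not change the profile. Write $S^\top w/\sigma=c_k\mathbf 1+\Xi^\top w$. As before, $c_k$ is bounded. Let $c$ be its limit, and let $R$ have the limiting empirical law of $S^\top w/\sigma$.

The inequality $N(w)\le1$ passes to the limit as the condition on $(R,c)$ in Lemma 3.3. Theorem 2.1 gives a coupling with $\mathbb E(R-c-Y)^2\le t^2\rho$. This contradicts the lemma, both for $t>0$ and for $t=0$. Hence the SSC holds, and (3) gives identifiability. □

In BCA and ACA the threshold is $\theta n=2k$. Dependence between the sources cannot lower it.

**Proposition 3.4.** *Let the columns of $S_\natural$ be i.i.d. from any law on the cube (BCA) or the simplex (ACA), possibly depending on $k$. Let $\theta$ be the probability that the first coordinate is a boundary entry. If $\theta n\le(2-\varepsilon)k$ for a fixed $\varepsilon>0$, then the SSC holds with probability tending to zero.*

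*Proof.* Wagner & Welzl (2001) proved that $m$ i.i.d. points from an absolutely continuous law on $\mathbb R^p$ contain the origin in their convex hull with probability at most $2^{1-m}\sum_{i<m-p}\binom{m-1}i$. Containing the origin in the interior is an open condition. So, by smoothing, the same bound holds for that event under any law.

With probability tending to one, $|Z_1|\le(2-\varepsilon/2)k$. Given $Z_1$, the corresponding columns $s_i$ are i.i.d. In BCA, apply the bound to the points $\epsilon_i(s_i)_{-1}$. In ACA, apply it within the facet $\{x_1=0\}$, with its centroid as origin.

With probability tending to one, a separating hyperplane gives $v\ne0$ with $v_1=0$ and $D_1(v)\le0$. For small $r>0$ we then have $N(e_1+rv)\le1<\|e_1+rv\|$, which violates (2). □

## 4 CONSEQUENCES AND LIMITS

**L-ADMM.** The iteration of Anonymous (n.d.) is

$$W\leftarrow(S+U+\gamma S^{\dagger\top})X^\dagger,\qquad S\leftarrow\operatorname{Prox}_{\gamma g}(WX-U),\qquad U\leftarrow U+S-WX .$$

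At a fixed point with $S=S_\natural$ of full row rank, $\Lambda=-U/\gamma$ lies in $\partial g(S_\natural)$ and satisfies $\Lambda S_\natural^\top=I$. So for $\rho>d(\theta)$ the true factor is not a fixed point, for any step size. We neither use nor prove a convergence guarantee for this iteration.

**Half of the entries on the boundary.** The experiments of that paper use $\theta=1/2$. Theorem 3.1 applies to their source laws and gives these local thresholds.

| BCA | SCA | NCA | ACA |
|---|---|---|---|
| $n=4k$ | $n\approx5.9k$ | $n\approx3.3k$ | $n=4k$ |

Those laws do not fall under (G) as verified here, and we do not determine their global thresholds. For NCA and ACA, the estimate (9) below with $\kappa=1/\sqrt3$ gives

$$\mathbb E\psi(B)\ge\tfrac14e^{-1.093z}(1+z/2.05)>0.124\qquad(0<z\le1).$$

The proof of Theorem 3.2, with $a=0$ in (8), then shows that the SSC holds once $n\ge8.1k$.

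**Some restriction on $\theta$ is necessary for the SSC.** In SCA, the smallest singular value of $S$ is $(1+o(1))\sigma\sqrt n(1-\sqrt\rho)$ (Bai & Yin, 1993). So the SSC fails when $1-\sqrt\rho<\mathbb E|s|/\sigma$. For fixed $\nu$, the right side is a constant times $\sqrt{1-\theta}$.

On the other hand, taking $a^2=2\log\frac1{1-\theta}$ gives $1-d(\theta)=O\big((1-\theta)\log\frac1{1-\theta}\big)$. For $\theta$ near $1$, the SSC therefore fails on an interval of ratios $\rho<d(\theta)$. Whether (1) still identifies the sources there is open.

## 5 CONCLUSION

For i.i.d. sources, local identifiability in the four volume optimization models begins exactly at the four Donoho–Tanner curves. Under (G), global identifiability and sufficient scattering begin at the same point. In that regime, the nonconvexity of (1) costs no extra samples to first order in $k$.

# SUPPLEMENTAL MATERIAL

## A RELATED WORKS

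**Identifiability.** Hu & Huang (2023a;b) give sufficient sample sizes for volume optimization with random sources. Gribonval & Schnass (2010) and Wu & Yu (2018) study local identifiability for $\ell_1$ dictionary learning. The stationarity condition for ACA is the facet-centroid condition of Klee (1986), which is also the necessary condition for the SSC tested by Gillis & Luce (2024). They found that it seldom disagrees with the SSC on random data. Theorem 3.2 proves an asymptotic form of this agreement in our model, under (G) and for $\rho\ne d(\theta)$.

**Phase transitions.** The curves $d(\theta)$ come from Donoho (2006) and Donoho & Tanner (2005; 2010), with undersampling ratio $1-\rho$ and sparsity $1-\theta$. We write them in the form of Amelunxen et al. (2014). The factor $2$ goes back to Wendel (1962). Bayati et al. (2015) and Oymak & Tropp (2018) prove universality for such convex problems.

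**Techniques.** The soft minimum, the Lindeberg replacement and the separation of large coordinates in §2 follow the strategy of Oymak & Tropp (2018). Stojnic (2013) used Gordon's theorem for the nonconvex spherical perceptron, to which a delocalized violation of the SSC corresponds. The concavity argument in B.1 is standard for Gaussian mixtures (Eskenazis et al., 2018). Comparing Lévy processes through their generators, as in B.2, is also a standard device.

## B PROOF OF LEMMA 3.3

Write $\Delta=R-c-Y$ and $\tau=\|u\|$, so that $\tau^2+t^2=1$. Since $d(\theta)>0$, positivity needs a separate argument only when $t=0$.

### B.1 SPARSE SOURCES

Here $\xi$ is distributed as $\sqrt VG$, where $\mathbb EV=1$ and $V=0$ exactly on the boundary event. Write $\mathbb E_+$ for expectation given $V>0$. Condition (G) says that $\mathbb E_+\sqrt V\le1$. The variable $Y$ is distributed as $(\sum_lu_l^2V_l+t^2)^{1/2}G$.

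If $t=0$, at least two $u_l$ are nonzero. Strict concavity of the square root gives $\mathbb E|Y|>\mathbb E|\xi|\ge\mathbb E|R|$, so $\Delta\ne0$.

Let $t>0$. The function $v\mapsto\mathbb EH_b(\sqrt vG)$ has derivative $\Pr[\sqrt v|G|<b]$, so it is concave. If $\tau>0$, the variance $\sum_lu_l^2V_l+t^2$ is an average of the variables $\tau^2V_l+t^2$. Hence, in all cases,

$$\mathbb EH_b(Y)\ge\mathbb EH_b\big(\sqrt{\tau^2V+t^2}\,G\big).$$

By (5), $\mathbb E\Delta^2\ge\mathbb EH_b(Y)-2b\,\mathbb E|\xi|$. Split according to whether $V=0$, and use $H_b(y)\ge2b|y|-b^2$ when $V>0$:

$$\mathbb E\Delta^2\ge\theta\,\mathbb EH_b(tG)-(1-\theta)b^2+2b(1-\theta)\sqrt{2/\pi}\ \mathbb E_+\big[\sqrt{\tau^2V+t^2}-\sqrt V\big].$$

By concavity, $\sqrt{\tau^2V+t^2}\ge\tau^2\sqrt V+t^2$. So the last expectation is at least $t^2(1-\mathbb E_+\sqrt V)\ge0$. Taking $b=at$ with the optimal $a$ gives $\mathbb E\Delta^2\ge t^2d(\theta)$.

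### B.2 NONNEGATIVE AND ADMIXTURE SOURCES

The variable $\xi$ has an atom at its minimum $-\kappa$ and is unbounded above. Since $\mathbb E_\nu s^2\ge2(\mathbb E_\nu s)^2$, we have $\kappa^2\le(1-\theta)/(1+\theta)$.

Suppose $t=0$. Either some $u_l$ is negative, or finitely many positive $u_l$ sum to more than $1$. In both cases finitely many terms of $Y$ sum to less than $-\kappa$ with positive probability. The other terms have mean zero, so $\Pr[Y<-\kappa]>0$. Then (4) with $b=0$ gives $\mathbb E\Delta^2>0$.

From now on $t>0$.

**Reduction to one coordinate.** We claim that for every real $x$,

$$\mathbb E(x-Y)_+^2\ge\mathbb E(x-\tau\xi-tG)_+^2.\tag{7}$$

Mixtures of exponentials, with an atom at zero allowed, are infinitely divisible (Goldie, 1967; Steutel, 1967). So $\xi$ is a centered Lévy process at time $1$, with Lévy measure $\Pi$ on $(0,\infty)$ and no Gaussian part. Let $J>0$ have law $y^2\Pi(dy)$, which is a probability law because $\operatorname{Var}\xi=1$.

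The Lévy processes $L$ and $L'$ with $L_1\sim\sum_lu_l\xi_l$ and $L_1'\sim\tau\xi$ have generators

$$\mathcal Af(y)=\sum_lu_l^2\,\mathbb E\!\int_0^1(1-r)f''(y+ru_lJ)\,dr,\qquad\mathcal A'f(y)=\tau^2\,\mathbb E\!\int_0^1(1-r)f''(y+r\tau J)\,dr .$$

Take $f(y)=\mathbb E(x-y-tG)_+^2$. Its second derivative is bounded and nonincreasing. Since $u_l\le\tau$, we get $\mathcal Af\ge\mathcal A'f$. With $L$ and $L'$ independent, $\mathbb Ef(L_r+L'_{1-r})$ is therefore nondecreasing in $r$. This proves (7).

**Reduction to a scalar inequality.** Let $\psi(x)=\mathbb E(G-x)_+^2$. It is log-concave, being a convolution of log-concave functions. Let $a$ be the maximizer defining $d(\theta)$ in NCA, and let $a=0$ in ACA. In both cases $d(\theta)=\theta\psi(-a)-a^2$. Put

$$z=\frac{1-\tau}t\in(0,1],\qquad B=\frac{\kappa+\tau\xi}t=\kappa z+\frac{1-z^2}{2z}\cdot\frac s\sigma\ \ge0 .$$

By (4) with $b=at$, and by (7),

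$$\mathbb E\Delta^2\ge t^2\big(\mathbb E\psi(B-a)-a^2\big).\tag{8}$$

Log-concavity gives $\psi(B-a)/\psi(-a)\ge\psi(B)/\psi(0)=2\psi(B)$. So it suffices to prove $\mathbb E\psi(B)\ge\theta/2$.

**Estimating $\mathbb E\psi(B)$.** For a standard exponential $E$ and $p,\beta>0$,

$$\mathbb E(p-\beta E)_+^2=p^2-2p\beta+2\beta^2(1-e^{-p/\beta})\ge\frac{p^3}{p+3\beta}.$$

With $y=p/\beta$, this inequality says that $e^y(y^2-4y+6)-2y-6\ge0$. That function vanishes at $0$ together with its derivative, and its second derivative is $y^2e^y$.

Off the boundary event, $B=x+\beta E$. Here $x=\kappa z\le1$, and $\beta\ge0$ is random with mean $\kappa(1-z^2)/(2z(1-\theta))$. Take $p=(G-x)_+$. By Cauchy–Schwarz,

$$\mathbb E\psi(x+\beta E)\ge\frac{(\mathbb Ep^2)^2}{\mathbb E[p(p+3\beta)]}=\frac{\psi(x)}{1+3\varphi(x)\mathbb E\beta},\qquad\varphi=-\frac{\psi'}{2\psi}.$$

We have $\psi(0)=1/2$, $\psi(1)=0.07533\ldots$ and $\varphi(1)=1.1058\ldots$. On $[0,1]$, log-concavity therefore gives $\psi(x)\ge\frac12e^{-1.893x}$ and $\frac32\varphi(x)\le1.66$. With $K=1.66\kappa/(1-\theta)$, we obtain

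$$\mathbb E\psi(B)\ge\tfrac12e^{-1.893\kappa z}\Big(\theta+\frac{(1-\theta)z}{z+K(1-z^2)}\Big).\tag{9}$$

The right side is at least $\theta/2$ exactly when

$$\frac\theta{1-\theta}\cdot\frac{e^{1.893\kappa z}-1}z\cdot\big(z+K(1-z^2)\big)\le1.\tag{10}$$

**The case $\kappa\le(1-\theta)/3$.** By convexity, the middle factor is at most $(1-\theta)(e^{0.631}-1)\le0.88(1-\theta)$. Since $K\le0.554$, the last factor is at most $1.01$. So (10) holds.

**The case $\theta\le1/6$.** The left side of (10) increases with $\kappa$, so we may set $\kappa^2=(1-\theta)/(1+\theta)\ge5/7$. Then $K\le1.69$, and $\theta/(1-\theta)=(1-\kappa^2)/(2\kappa^2)$.

The product of the first two factors now decreases in $\kappa$. Indeed, its logarithmic derivative is at most $1.893-1/\kappa-2\kappa/(1-\kappa^2)<0$. So this product is at most its value at $\kappa^2=5/7$, which is at most

$$\frac{e^{1.6z}-1}{5z}\le\frac{1.6+1.28z+1.08z^2}5 .$$

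Finally,

$$(1.6+1.28z+1.08z^2)(1.69+z-1.69z^2)=2.704+(3.7632z-1.8252z^4)+(0.4012z^2-1.0832z^3).$$

The two brackets have maxima below $2.27$ and $0.01$. The product is below $5$, which proves (10).

### B.3 BOUNDED SOURCES

Assume $\theta\le1/2$. All constants below are positive and depend only on $\nu$. Put $m=|u_1|$ and $r=\sqrt{1-m^2}$, so that $r>0$ and $r\ge t$. Since $\sigma^2\mathbb E\Delta^2\ge\mathbb E(|\sigma Y|-1)_+^2$, it suffices to prove

$$\mathbb E(|\sigma Y|-1)_+^2\ge\theta\sigma^2r^2/2.\tag{11}$$

By symmetry we may write $\sigma Y=ms+rY'$. Here $Y'$ is symmetric and independent of $s$, with variance $\sigma^2\in[\frac12\mathbb E_\nu s^2,1]$ and fourth moment at most $3$. The Paley–Zygmund inequality gives $\Pr[Y'\ge c_1]\ge c_1$ for some $c_1\le1$. Let $r_0=c_1/4$.

**The case $r\le r_0$.** Since $1-m\le r^2$, the boundary values $s=\pm1$ contribute at least

$$\theta\,\mathbb E(rY'-r^2)_+^2\ge\theta(\sigma^2r^2/2-r^3).$$

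The disjoint event $\{1-c_1r/4\le s<1,\ Y'\ge c_1\}$ has probability at least $c_2r$. On it, $\sigma Y-1\ge c_1r/2$. It therefore contributes at least $c_3r^3$, and (11) holds for $\theta\le c_3$.

**The case $r>r_0$.** Choose $\varepsilon\in(0,1/2]$ with $\sqrt{1-r_0^2}\,(1+2\varepsilon)\le1-\varepsilon$. Let $q$ be a large constant. Split $\sigma Y$ into its first $q$ terms and the remainder. The two parts are independent and symmetric.

Suppose $\sum_{l\le q}|u_l|\ge1+2\varepsilon$. With probability bounded below, each of the first $q$ sources lies within $\varepsilon/2$ of the endpoint $\operatorname{sign}u_l$. The first part is then at least $1+\varepsilon$.

Otherwise $\sum_{l\le q}u_l^2\le1-\varepsilon$, and $|u_l|\le2/q$ for $l>q$. The remainder has variance at least $\varepsilon\sigma^2$. For $q$ large, the Berry–Esseen theorem shows that it exceeds $2$ with probability bounded below.

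In both situations the other part is nonnegative with probability at least $1/2$. So the left side of (11) is at least a constant $c_4$. The right side is at most $\theta/2$. Taking $\theta_0(\nu)=\min\{1/2,c_3,c_4\}$ completes the proof. □
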